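# Reshuffled Sharpness-Aware Muon: Momentum-Guided Perturbations Are Minibatch SAM with the Sign Reversed

Claude

*Autonomous unpublished manuscript*

## Abstract

MoMuSAM saves the second gradient of Sharpness-Aware Minimization (SAM) by perturbing the weights along Muon's momentum. Its convergence proof is insensitive to the sign of the perturbation and does not say which minima are favored. This paper determines the preference for epoch-based training near minima that do not interpolate the data. At such a minimum, the gradients already seen in an epoch sum to minus the gradients still to come. A perturbation along the momentum is therefore a SAM perturbation for the unseen data, with the sign reversed. For long momentum, small radius and smaller steps, MoMuSAM provably optimizes the loss *minus* an explicit minibatch sharpness, up to a term from one step per epoch. In matrix factorization it can reach arbitrarily sharp minima. Reversing the sign gives a one-gradient method, with no added memory, that finds $O(\rho^{3/2})$-stationary points of a minibatch minimax objective of radius $\rho$. For heavy-ball updates with large batches, the reversal holds at every momentum coefficient, with an explicit conversion factor between the two radii. The heavy-ball drift vanishes under sampling with replacement.

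## 1 Introduction

SAM [2] evaluates each minibatch twice, once to find an ascent direction and once at the perturbed weights. Its gains are closely tied to the use of the same small batch in both evaluations [3]. To first order, it penalizes the expected norm of the minibatch gradient [7], the leading term of what is called $m$-sharpness.

Two methods replace the first evaluation by the momentum buffer, and they disagree about the sign. MoMuSAM, due to Zhai, Yan and Zhang [1], perturbs along the momentum of Muon [5], viewed as an estimate of the ascent direction. MSAM [4] perturbs against the momentum, and its authors found the other sign harmful. The convergence bounds in [1, 6] treat the perturbation as an error, so they cannot settle the matter.

> **Which sharpness does a momentum-guided perturbation act on, and does it lower or raise it?**

The answer depends on how batches are drawn. With independent batches, as assumed in [1], the momentum carries no information about the next one. When each epoch uses every sample once, the momentum records what has been used, and hence what is left. The contributions are as follows.

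- **The objective being optimized.** Reshuffled MoMuSAM approaches stationarity of $f-\rho R$, where $R$ averages SAM's penalty over all multiples of the batch size. The bound is global and non-asymptotic, and the first step of each epoch contributes an explicit residual (Theorem 4.1).
- **Minibatch SAM with one gradient.** A sign-reversed method, ReMuSAM, reaches $O(\rho^{3/2})$-stationarity of the corresponding minimax objective. Minimizing $f$ alone gives only $O(\rho)$ (Corollary 4.2).
- **The minima selected.** Along a manifold of minimizers, ReMuSAM follows spectral steepest descent of $R$. MoMuSAM follows steepest *ascent*, up to the same residual (Theorem 4.3 and Section 5).
- **Every momentum coefficient.** For MSAM itself, the limiting motion is identified at each $\mu\in(0,1)$. For large batches it has the drift of two-gradient SAM at an explicit smaller radius. With replacement there is no motion on this time scale (Theorem 4.4).

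## 2 Preliminaries

### 2.1 Problem Formulation

Let $f=\frac1N\sum_{i=1}^N\ell_i$ on $\mathbb R^{d_1\times d_2}$, with $r=\min\{d_1,d_2\}$, $N=KB$ and $K\ge2$. Write $f_S$ for the average loss on a set $S$ of samples. In each epoch, a fresh uniform permutation splits the data into $K$ batches of size $B$. Call $S$ *admissible* if $|S|\in\{B,2B,\dots,(K-1)B\}$.

**Notation.** The Frobenius, nuclear and spectral norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$. The $r$-th singular value is $\sigma_{\min}$. Set $\mathsf n(X)=X/\|X\|$ and $\mathsf n(0)=0$. The learning rate is $\eta$, the momentum coefficient is $\mu$, and $a=1-\mu$.

**Assumption 2.1 (Smoothness and noise).** The infimum $f_\star$ of $f$ is finite. Each $\ell_i$ has an $L_2$-Lipschitz Hessian, and
$$\|\nabla\ell_i(X)-\nabla\ell_i(Y)\|_*\le L\|X-Y\|_{\rm op},\qquad \|\nabla\ell_i(X)-\nabla f(X)\|\le\sigma .$$

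The limit theorems use the usual model of non-isolated minima [11, 13].

**Assumption 2.2 (Manifold of minimizers).** The losses are $C^3$. The set $\Gamma=\arg\min f$ is an embedded $C^3$ submanifold, and $\ker\nabla^2f(w)=T_w\Gamma$ for $w\in\Gamma$.

Let $P_w$ be the orthogonal projection onto $T_w\Gamma$.

### 2.2 Momentum Orthogonalization

For a compact singular value decomposition $X=U\Sigma V^\top$, let $\mathrm{Polar}(X)=UV^\top$, with $\mathrm{Polar}(0)=0$. This map is odd and is a subgradient of $\|\cdot\|_*$. At full rank, with $d_1\ge d_2$, its derivative in direction $D$ is
$$U\Big[\frac{A_{ij}-A_{ji}}{\sigma_i+\sigma_j}\Big]V^\top+(I-UU^\top)DV\Sigma^{-1}V^\top,\qquad A=U^\top DV .$$
The derivative thus has norm at most $1/\sigma_{\min}(X)$. The case $d_1<d_2$ follows by transposition.

Muon may use any $O$ with $\|O\|_{\rm op}\le1$ and $\langle O,M\rangle=\|M\|_*$. At full rank this forces $O=\mathrm{Polar}(M)$.

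### 2.3 Minibatch Sharpness

Since $\max_{\|\delta\|\le\rho}f_S(W+\delta)=f_S(W)+\rho\|\nabla f_S(W)\|+O(\rho^2)$, define
$$R_j(W)=\mathbb E_{|S|=jB}\|\nabla f_S(W)\|,\qquad R=\frac1K\sum_{j=1}^{K-1}R_j, \tag{1}$$
where $S$ is uniform. Thus $\rho R_j$ is the first-order penalty of SAM at batch size $jB$.

## 3 Algorithm Design

### 3.1 What the Momentum Knows

Fix a stationary point of $f$ and an epoch $\mathcal B_1,\dots,\mathcal B_K$. For $k\ge2$, let $\mathcal U_k=\mathcal B_k\cup\dots\cup\mathcal B_K$ be the data not yet used.

**Step 1: the past determines the remainder.** The batch gradients sum to zero, so
$$\sum_{j<k}\nabla f_{\mathcal B_j}=-(K-k+1)\nabla f_{\mathcal U_k}.$$
When $\mu$ is close to one, completed epochs nearly cancel in the buffer. The normalized momentum is then close to $-\mathsf n(\nabla f_{\mathcal U_k})$.

**Step 2: the next batch samples the remainder.** Given $\mathcal U_k$, the batch $\mathcal B_k$ is a uniform subset of it. Hence
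$$\mathbb E\big[\nabla f_{\mathcal B_k}\big(W-\rho\,\mathsf n(\nabla f_{\mathcal U_k})\big)\,\big|\,\mathcal U_k\big]=\nabla f_{\mathcal U_k}\big(W-\rho\,\mathsf n(\nabla f_{\mathcal U_k})\big).$$
The right side is the SAM gradient on $\mathcal U_k$ at radius $-\rho$.

**Step 3: orthogonalization preserves the signal.** The partial sums of the gradient noise after $k$ and $K-k$ batches have opposite laws. Their polar factors cancel in expectation, even when the sample gradients are skewed.

The proofs must also control the feedback from perturbed gradients into the buffer, the decay within an epoch, and the motion of the weights.

### 3.2 A Remainder-Guided Refinement: ReMuSAM

> **Algorithm 1.** Choose signed radii $\rho_1,\dots,\rho_K\in[-\rho,\rho]$ and set $M_0=0$. For epochs $e=0,1,\dots$, reshuffle. For $k=1,\dots,K$, with $t=eK+k$:
>
> 1. $G_t=\nabla f_{\mathcal B_t}\big(W_{t-1}+\rho_k\,\mathsf n(M_{t-1})\big)$.
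> 2. $M_t=\mu M_{t-1}+(1-\mu)G_t$.
> 3. $W_t=W_{t-1}-\eta O_t$, where $O_t$ orthogonalizes $M_t$.

The choice $\rho_k\equiv\rho$ is MoMuSAM. Define **ReMuSAM** by $\rho_1=0$ and $\rho_k=-\rho$ for $k\ge2$. It skips the one step at which the momentum is independent of the next batch.

| | MuSAM [1] | MoMuSAM [1] | ReMuSAM |
|---|---|---|---|
| Perturbation source | $\nabla f_{\mathcal B_t}$ | $M_{t-1}$ | $-M_{t-1}$ |
| Gradients per step | 2 | 1 | 1 |
| First-order penalty | $+\rho R_1$ | $-\rho R$, plus a first-step residual | $+\rho R$ |

## 4 Theoretical Analysis

Write $w_e=W_{eK}$. Proofs are in Appendix B.

Fix $\gamma>0$. Call $W$ **regular** if $\|\nabla f(W)\|\ge\gamma$, or if
$$\|\nabla f_S(W)-\nabla f(W)\|\ge2\gamma\quad\text{for every admissible }S.$$
When $\rho_1\ne0$, require the displayed inequality with $\sigma_{\min}$ in place of the norm. Regularity says that batch noise persists where the full gradient is small.

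To make the objective differentiable everywhere, replace the norm in (1) by $h$, where $h(X)=\|X\|$ for $\|X\|\ge\gamma$ and $h(X)=(\|X\|^2+\gamma^2)/(2\gamma)$ otherwise. This changes nothing near a regular point with $\|\nabla f\|<\gamma$. Define
$$F=f-\frac1K\sum_{k=2}^K\rho_kR_{K-k+1}.$$
Then $F=f-\rho R$ for MoMuSAM and $F=f+\rho R$ for ReMuSAM.

**Theorem 4.1 (The objective under reshuffling).** Under Assumption 2.1, there are $c\in(0,1)$ and $C$, depending only on $K,r,L,L_2,\sigma,\gamma$, with the following property. Let $a\le c$, $\rho\le ca$, $\eta\le a$, $T=KE$ and $\Delta=f(W_0)-f_\star$. Then Algorithm 1 satisfies
$$\frac1E\sum_{e<E}\mathbb E\|\nabla F(w_e)\|_*\le\frac{3L|\rho_1|}K+C\Big(\frac{\Delta+1}{\eta T}+a^{3/2}+\frac\eta a+\rho\,\bar\iota\Big),$$
where $\bar\iota$ is the expected fraction of $w_0,\dots,w_{E-1}$ that are not regular.

Other choices of radii select other penalties. For example, perturbing only the last step, with $\rho_K=-\rho$, gives MuSAM's penalty at radius $\rho/K$.

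The next result concerns the minimax objective itself,
$$\Phi_\rho(W)=\frac1K\Big(f(W)+\sum_{j=1}^{K-1}\mathbb E_{|S|=jB}\max_{\|\delta\|\le\rho}f_S(W+\delta)\Big).$$

**Corollary 4.2 (Minibatch SAM with one gradient).** Suppose also that every point is regular. Run ReMuSAM with $\rho\le c^2$, $a=\rho/c$, $\eta=\rho^{5/2}$ and $T\ge\rho^{-4}$. With $\partial$ the Clarke subdifferential,
$$\frac1E\sum_{e<E}\mathbb E\sup_{G\in\partial\Phi_\rho(w_e)}\|G\|_*\le C(\Delta+1)\rho^{3/2}.$$

At a minimizer of $f$, this subdifferential is $\rho\nabla R+O(\rho^2)$. An $o(\rho)$ guarantee therefore distinguishes among minimizers.

Stationarity does not say whether sharpness rises or falls, so the remaining theorems describe the trajectory. A statement about *limit paths* means that, on each bounded time interval, the laws of the linearly interpolated paths are tight, and the statement holds almost surely under every weak limit. For $w\in\Gamma$, let
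$$|\nabla_\Gamma R|(w)=\max\{\langle\nabla R(w),D\rangle: D\in T_w\Gamma,\ \|D\|_{\rm op}\le1\}.$$

**Theorem 4.3 (The minima selected by Muon).** Let Assumption 2.2 hold, and let $\nabla f_S(w)$ have rank $r$ for all $w\in\Gamma$ and admissible $S$. Start at $W_0\in\Gamma$, put $w_e$ at time $\tau=\eta e$, and let
$$a\to0,\qquad \rho/a\to0,\qquad a^{3/2}/\rho\to0,\qquad \eta/(a\rho)\to0 .$$
For both methods, limit paths lie in $\Gamma$ and are $1$-Lipschitz in spectral norm. For almost every $\tau$,
$$\text{ReMuSAM:}\quad\frac{d}{d\tau}R(w)=-|\nabla_\Gamma R|(w),$$
$$\text{MoMuSAM:}\quad|\nabla_\Gamma R|(w)-\frac{2\sqrt r\,\lambda_{\max}(\nabla^2f(w))}K\le\frac d{d\tau}R(w)\le|\nabla_\Gamma R|(w).$$

Long momentum matters here: at fixed $\mu$, the mean polar factor need not vanish on $\Gamma$, even for $\rho=0$. The heavy-ball update has no such bias, and it can be analyzed at every $\mu$.

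Replace step 3 by $W_t=W_{t-1}-\eta M_t$, and take $\rho_k\equiv s\rho$ with $s=\pm1$. The case $s=-1$ is MSAM [4]. Extending the epochs into the infinite past, define
$$b_\mu(w)=\frac1K\sum_{t=1}^K\mathbb E\Big[\nabla^2f_{\mathcal B_t}(w)\,\mathsf n\Big(\sum_{j\ge0}\mu^j\nabla f_{\mathcal B_{t-1-j}}(w)\Big)\Big].$$
The corresponding term for two-gradient SAM is $b_{\rm SAM}=\mathbb E[\nabla^2f_{\mathcal B_1}\mathsf n(\nabla f_{\mathcal B_1})]$. It is the gradient of the penalty $R_1$ in (1) wherever no batch gradient vanishes. Finally, set
$$u_k=\sum_{j<k}\mu^j,\qquad \nu_k=\sum_{j<k}\mu^{2j}-\frac{u_k^2}K,\qquad v_k=\nu_k+\frac{\mu^{2k}\nu_K}{1-\mu^{2K}},$$
$$c_{\mu,K}=\frac1K\sum_{k=1}^{K-1}\frac{u_k}{\sqrt{K(K-1)v_k}}>0 .$$

**Theorem 4.4 (Heavy ball at every momentum).** Let Assumptions 2.1 and 2.2 hold, and suppose that at each point of $\Gamma$ some sample gradient is nonzero. Fix $\mu\in(0,1)$ and $W_0\in\Gamma$. Put $W_t$ at time $\tau=\eta\rho t$, and let $\rho\to0$ and $\eta/\rho\to0$.

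**(i)** Under reshuffling, limit paths lie in $\Gamma$ and solve $\dot w=-sP_wb_\mu(w)$.

**(ii)** As $B\to\infty$ with $\mu,K,d_1,d_2,L,\sigma,\gamma$ fixed,
$$\sqrt B\,\big\|P_wb_\mu(w)+c_{\mu,K}P_wb_{\rm SAM}(w)\big\|\to0,$$
uniformly over datasets and $w\in\Gamma$ with $\frac1N\sum_i\|\nabla\ell_i(w)\|^2\ge\gamma^2$.

**(iii)** If batches are instead drawn independently, limit paths are constant.

**Remark 4.5 (The sign and the radius).** The natural size of $P_wb_{\rm SAM}$ is $B^{-1/2}$. So MSAM at radius $\rho$ acts as SAM at radius $c_{\mu,K}\rho$, and the positive sign acts as SAM at a negative radius. For large $K$,
$$c_{\mu,K}\sim\frac1K\sqrt{\frac{1+\mu}{1-\mu}}.$$
This agrees qualitatively with two findings of [4]: only the negative sign helped, and its best radius was much larger than SAM's. Other mechanisms may also contribute in those experiments.

**Remark 4.6 (Scope).** The results do not cover interpolating minima and make no claim about test error. The constants depend on $K$. The Muon results identify the penalty when $\eta\ll a\rho$, which excludes the choice $\eta=\rho$ used in [1]. They therefore contradict neither the theorems nor the measurements of that paper.

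## 5 A Worked Example

Let $W=\binom UV$ with $U,V\in\mathbb R^{r\times r}$, and
$$\ell_i(W)=\tfrac12\|UV^\top-(1+\epsilon_i)I\|^2 .$$
Assume $\sum_i\epsilon_i=0$ and that the mean $\epsilon_S$ is nonzero for each admissible $S$, as holds generically. Then $\Gamma=\{UV^\top=I\}$, and $\nabla f_S=-\epsilon_S\binom VU$ on $\Gamma$. The map $(U,V)\mapsto UV^\top$ is a submersion there, so Theorem 4.3 applies.

On $\Gamma$, put $x=\|U-V\|$ and $q=\|U\|^2+\|V\|^2=x^2+2r$. The nonzero Hessian eigenvalues are those of $Z\mapsto ZVV^\top+UU^\top Z$. Therefore
$$\operatorname{tr}\nabla^2f=rq,\qquad \frac qr\le\lambda_{\max}\le q,\qquad R=\bar c\sqrt q,\qquad \bar c=\frac1K\sum_{j=1}^{K-1}\mathbb E_{|S|=jB}|\epsilon_S| .$$

**The slope.** Write $U=P\Sigma Q^\top$, so that $V=P\Sigma^{-1}Q^\top$, and let $y_i=\sigma_i^2+\sigma_i^{-2}$. Take $A=Q\operatorname{diag}\big(\operatorname{sign}(\sigma_i-1)/\sqrt{y_i}\big)Q^\top$. The direction $\binom{UA}{-VA}$ is tangent and has spectral norm at most one. It gives
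$$|\nabla_\Gamma R|\ge\frac{\bar c}{\sqrt q}\sum_i\sqrt{\frac{y_i^2-4}{y_i}}\ge\frac{\bar c}{\sqrt q}\sum_i\sqrt{y_i-2}\ge\frac{\bar c\,x}{\sqrt q}.$$

**The coefficient.** Let $\bar d$ be the mean of $|\epsilon_i-\epsilon_j|$ over distinct pairs. For $|S|\le N/2$, match $S$ with a disjoint random set of equal size. Swapping within pairs produces independent signs. Khintchine's inequality and Cauchy–Schwarz then give $\mathbb E|\epsilon_S|\ge\bar d/\sqrt{8|S|}$, so $\bar c\ge\bar d/(6\sqrt N)$.

Since $\dot R=\bar c\,x\dot x/\sqrt q$, Theorem 4.3 yields, while $x>0$,
$$\text{ReMuSAM: }\ \dot x\le-1,\qquad\quad\text{MoMuSAM: }\ \dot x\ge1-\frac{12\,q^{3/2}}{\bar d\,x}\sqrt{\frac{rB}K}.$$
ReMuSAM reaches the flattest minimizers, $U=V$, by time $x(0)$ and stays there.

For MoMuSAM, fix $r,B,\bar d$, a start with $x(0)>0$, and any target $x_1>x(0)$. Once $K$ is large enough, $\dot x\ge\frac12$ on $[x(0),x_1]$. The limit path then reaches $\lambda_{\max}\ge x_1^2/r$ and never returns below that level. Thus the unmodified update of [1] can move from any unbalanced minimizer to an arbitrarily sharp one.

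## 6 Conclusion

Under reshuffling, the momentum contains the ascent direction of the data still to come, with a minus sign. An optimizer can use this to perform minibatch SAM with one gradient per step. In the regimes analyzed here, it must perturb against the momentum to do so. Interpolating minima, and Muon with steps comparable to the radius, remain to be understood under reshuffling.

## Appendix A. Related Works

**Sharpness-aware optimization.** SAM is combined with Muon in [1, 6, 19]. The guarantees of [1, 6] concern stationarity of $f$. That direction-independent bounds cannot separate useful perturbations from random ones is pointed out in [18]. The bias of two-gradient SAM is analyzed in [7, 11, 12]. Becker et al. [4] introduced the negative momentum perturbation. They also measured its similarity to SAM and the negative correlation between momentum and the next gradient, which they attributed to overshooting. The mechanism here persists as the learning rate tends to zero.

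**Sampling without replacement.** Cancellation over an epoch underlies the analysis of reshuffling [15]. The closest precedents for the present mechanism are [8, 9, 10]. They use expansions over an epoch to show that the optimizer's own displacement penalizes gradient variance, with a strength set by the learning rate. Here the penalty comes from a normalized perturbation, is SAM's own unsquared penalty, and is controlled over the whole run. To my knowledge, this identification and its consequence for the sign are new.

**Proof techniques.** The momentum-tracking argument follows [14], as does that of [1]. Symmetry of the noise is used for sign updates in [16], whereas here it comes from reversing the epoch. The manifold framework is from [11, 13], and the auxiliary heavy-ball iterate is standard [20].

## Appendix B. Proof

### B.1 Useful lemmas

Assume the hypotheses of Theorem 4.1, with $c$ sufficiently small. All $O(\cdot)$ bounds in this subsection are deterministic and depend only on the constants listed there. Put $\kappa=a+\rho/a$ and
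$$m_e=M_{eK},\qquad g_e=\nabla F(w_e),\qquad \iota_e=\mathbf 1\{w_e\text{ is not regular}\}.$$
Let $\mathcal F_e$ be the history before epoch $e$, and let $\mathbb E_e$ denote conditioning on it. Within one epoch, drop the index $e$ and number the steps $k=1,\dots,K$. Define
$$\xi_k=\nabla f_{\mathcal B_k}(w)-\nabla f(w),\qquad X_k=\sum_{j\le k}\xi_j,\qquad D=\sum_{k=1}^{K-1}\mathrm{Polar}(X_k).$$

The map $\nabla h(X)=X/\max\{\|X\|,\gamma\}$ is bounded and Lipschitz. So is $\nabla R_j=\mathbb E[\nabla^2f_S\nabla h(\nabla f_S)]$. Hence $\nabla F$ is $O(1)$-Lipschitz and $\nabla F=\nabla f+O(\rho)$.

**Lemma B.1 (Epoch identities).** We have $X_K=0$ and $\mathbb E_eD=0$. For $k\ge2$, with all functions evaluated at $w$,
$$-X_{k-1}=(K-k+1)(\nabla f_{\mathcal U_k}-\nabla f),\qquad \mathbb E_e\big[\nabla^2f_{\mathcal B_k}\nabla h(\nabla f_{\mathcal U_k})\big]=\nabla R_{K-k+1}.$$

*Proof.* The batches partition the data, which gives both identities for $X$. Reversing the batch order shows that $X_{K-k}$ has the law of $-X_k$. Since Polar is odd, $\mathbb E_eD=0$. Finally, $\mathcal U_k$ is a uniform set of size $(K-k+1)B$, and $\mathbb E_e[\nabla^2f_{\mathcal B_k}\mid\mathcal U_k]=\nabla^2f_{\mathcal U_k}$. ∎

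**Lemma B.2 (One epoch of momentum).** Let $\beta=1-\mu^K\in[a,Ka]$. For $0\le k\le K$,
$$M_k=m+aX_k+O\big(a(\|m\|+\|g\|+a)\big). \tag{2}$$
Moreover,
$$m_{e+1}=(1-\beta)m_e+\beta\Big(g_e+\frac{\rho_1}K\nabla^2f(w_e)\mathsf n(m_e)+\zeta_e+\theta_e\Big), \tag{3}$$
where $\mathbb E_e\zeta_e=0$, $\|\zeta_e\|\le Ca$, and
$$\|\theta_e\|\le C\Big(\frac\rho a(\|m_e\|+\|g_e\|)+a^2+\eta+\rho\iota_e\Big).$$

*Proof.* The weights move by $O(\eta)$ within an epoch. Taylor's theorem gives
$$G_k=\nabla f(w)+\xi_k+\rho_k\nabla^2f_{\mathcal B_k}(w)\mathsf n(M_{k-1})+O(\eta+\rho^2). \tag{4}$$
In particular $G_k=g+\xi_k+O(a)$. Substituting into $M_k=\mu^km+a\sum_{j\le k}\mu^{k-j}G_j$ proves (2).

Next, for $k\ge2$,
$$\big\|\mathsf n(M_{k-1})+\nabla h(\nabla f_{\mathcal U_k}(w))\big\|\le C\big(\|m\|/a+\|g\|+a+\iota\big). \tag{5}$$
The left side is at most $2$, so (5) holds if $\iota=1$ or $\|\nabla f(w)\|\ge\gamma$. Otherwise $\|\nabla f_{\mathcal U_k}(w)\|\ge\gamma$. By (2) and Lemma B.1,
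$$-\frac{M_{k-1}}{a(K-k+1)}=\nabla f_{\mathcal U_k}(w)+O\big(\|m\|/a+\|g\|+a\big).$$
Now (5) follows from $\|\mathsf n(X)-\mathsf n(Y)\|\le2\|X-Y\|/\|Y\|$.

Set $Y_1=\rho_1\nabla^2f_{\mathcal B_1}(w)\mathsf n(m)$, and set $Y_k=-\rho_k\nabla^2f_{\mathcal B_k}(w)\nabla h(\nabla f_{\mathcal U_k}(w))$ for $k\ge2$. Lemma B.1 gives
$$\nabla f(w)+\frac1K\sum_k\mathbb E_eY_k=g+\frac{\rho_1}K\nabla^2f(w)\mathsf n(m).$$
Also $M_K=(1-\beta)m+\beta\sum_kp_kG_k$, where $p_k=a\mu^{K-k}/\beta=1/K+O(a)$ and $\sum_kp_k=1$. Define
$$\zeta=\sum_k\Big(p_k-\frac1K\Big)\xi_k+\frac1K\sum_k(Y_k-\mathbb E_eY_k).$$
This has conditional mean zero and norm $O(a)$. Substituting (4) and (5), and using $\sum_k\xi_k=0$ and $\rho^2\le\rho a\le a^2$, gives (3). ∎

Let $\Lambda(W)=\max_{\|X\|\le1}\|\nabla^2f(W)X\|_*$. This function is Lipschitz and at most $L$.

**Lemma B.3 (Tracking).** One can write $m_e=g_e+b_e+z_e$ so that $\varphi_e=\|b_e\|_*$ satisfies
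$$\varphi_e\le\frac{|\rho_1|}K\min\{L,\ \Lambda(w_e)+C\eta/a\}, \tag{6}$$
and, on every sample path and for every $E$,
$$\sum_{e<E}\|z_e\|\le C\Big(\frac{\|g_0\|}a+\sum_{e<E}\big[\kappa(\|g_e\|+\varphi_e)+\varepsilon_e\big]\Big). \tag{7}$$
Here $\varepsilon_e=\|Z_e\|+a^2+\eta/a+\rho\iota_e$, for random matrices $Z_e$ with $\mathbb E\|Z_e\|\le Ca^{3/2}$.

*Proof.* Let $b_0=Z_0=0$ and
$$b_{e+1}=(1-\beta)b_e+\beta\frac{\rho_1}K\nabla^2f(w_e)\mathsf n(m_e),\qquad Z_{e+1}=(1-\beta)Z_e+\beta\zeta_e .$$
The weights in $b_e$ have total mass at most one and total weighted delay at most $1/\beta$. Since $\|w_e-w_j\|\le C\eta|e-j|$, this proves (6). Orthogonality of martingale differences gives $\mathbb E\|Z_e\|^2\le C\beta a^2\le Ca^3$.

By (3), $z_0=-g_0$ and
$$z_{e+1}-Z_{e+1}=(1-\beta)(z_e-Z_e)+\beta\theta_e+g_e-g_{e+1}.$$
Since $\|g_e-g_{e+1}\|\le C\eta$, summing the geometric weights yields
$$\sum_{e<E}\|z_e\|\le\frac{\|g_0\|}\beta+\sum_{e<E}\Big(\|Z_e\|+\|\theta_e\|+\frac{C\eta}\beta\Big).$$
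Insert the bound on $\theta_e$ and use $\|m_e\|\le\|g_e\|+\varphi_e+\|z_e\|$. The term $C(\rho/a)\sum\|z_e\|$ is absorbed on the left, which proves (7). ∎

**Lemma B.4 (Descent over an epoch).**
$$F(w_{e+1})\le F(w_e)-\eta\big(\|g_e\|_*-2\varphi_e\big)-\eta\langle g_e,D_e\rangle+C\eta\big(\kappa\|g_e\|+\|z_e\|+\varepsilon_e\big).$$

*Proof.* Smoothness gives $F(w_{e+1})\le F(w_e)-\eta\sum_k\langle g,O_k\rangle+C\eta^2$. By (2),
$$M_k=g+b+aX_k+\mathcal E_k,\qquad\|\mathcal E_k\|\le C(\|z\|+a\|g\|+a^2). \tag{8}$$
Whenever $M_k=g+X+\mathcal E$, we have $\langle g,O_k\rangle=\|M_k\|_*-\langle X+\mathcal E,O_k\rangle$. Therefore
$$\langle g,O_k\rangle\ge\|g+X\|_*-\|X\|_*-2\|\mathcal E\|_*\ge\langle g,\mathrm{Polar}(X)\rangle-2\|\mathcal E\|_* . \tag{9}$$
For $k=K$, take $X=b$. The first inequality gives $\langle g,O_K\rangle\ge\|g\|_*-2\varphi-2\|\mathcal E_K\|_*$.

For $k<K$, there are three cases.

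- If $\rho_1=0$, then $b=0$. Take $X=aX_k$.
- If $\iota=1$ or $\|\nabla f(w)\|\ge\gamma$, then $\varphi\le C\rho(\iota+\|g\|)$. Take $X=aX_k$ and include $b$ in $\mathcal E$.
- Otherwise $\sigma_{\min}(X_k)\ge2\gamma$, while $\|b\|/a\le C\rho/a\le\gamma$. Take $X=b+aX_k$. Section 2.2 gives $\mathrm{Polar}(X)=\mathrm{Polar}(X_k)+O(\rho/a)$.

In every case, (9) gives
$$\langle g,O_k\rangle\ge\langle g,\mathrm{Polar}(X_k)\rangle-C(\kappa\|g\|+\|z\|+\varepsilon).$$
Summing over $k$ proves the lemma. ∎

### B.2 Proof of Theorem 4.1 and Corollary 4.2

Smoothness gives $\|\nabla f\|^2\le2L(f-f_\star)$, and hence
$$|F-f|\le\rho(\|\nabla f\|+\sigma+\gamma)\le f-f_\star+C.$$
Thus $F(w_0)-\inf F$ and $\|g_0\|$ are both at most $C(\Delta+1)$.

Sum Lemma B.4, apply (7), and take expectations. The terms $\langle g_e,D_e\rangle$ vanish by Lemma B.1. Using (6) and $\eta\le a$,
$$(1-C\kappa)\frac1E\sum_{e<E}\mathbb E\|g_e\|_*\le(2+C\kappa)\frac{L|\rho_1|}K+C\Big(\frac{\Delta+1}{\eta E}+a^{3/2}+\frac\eta a+\rho\bar\iota\Big).$$
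Since $\kappa\le2c$, the theorem follows for small $c$.

For the corollary, Danskin's theorem says that the Clarke subdifferential of $\max_{\|\delta\|\le\rho}f_S(\cdot+\delta)$ is the convex hull of the gradients at the maximizers. Suppose first that $\|\nabla f(W)\|<\gamma$. Then $\|\nabla f_S(W)\|>\gamma$, so $\nabla f_S$ does not vanish on the ball. Every maximizer therefore satisfies
$$\delta=\rho\,\mathsf n(\nabla f_S(W+\delta))=\rho\,\mathsf n(\nabla f_S(W))+O(\rho^2).$$
Taylor's theorem gives $G=\nabla F(W)+O(\rho^2)$ for all $G\in\partial\Phi_\rho(W)$.

If instead $\|\nabla f(W)\|\ge\gamma$, then $G=\nabla F(W)+O(\rho)$ and $\|\nabla F(W)\|\ge\gamma/2$. In both cases $\|G\|_*\le2\|\nabla F(W)\|_*+C\rho^2$. Apply the theorem with $\rho_1=\bar\iota=0$. ∎

### B.3 Proof of Theorem 4.3

Assumption 2.2 has the following standard consequences in a thin tube around any bounded part of $\Gamma$. The nearest-point projection $\Pi$ is $C^2$, with $D\Pi(x)=P_x$ for $x\in\Gamma$, and
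$$f-f_\star\asymp\operatorname{dist}(\cdot,\Gamma)^2\asymp\|\nabla f\|^2,\qquad P_x\nabla f(W)=O(\|W-x\|^2). \tag{10}$$

Let $s=1$ for MoMuSAM and $s=-1$ for ReMuSAM, so that $F=f-s\rho R$. Fix a horizon $\bar\tau$ and let $E=\lceil\bar\tau/\eta\rceil$. Constants may now depend on the problem and on $\bar\tau$.

**Localization.** The paths are $K$-Lipschitz in spectral norm. They are therefore tight, and all query points lie in a fixed ball. Cutting off the losses outside a larger ball gives Assumption 2.1 without changing the run.

By compactness, choose $\gamma$ and a tube in which every point of the ball is regular in the $\sigma_{\min}$ sense and has $\|\nabla f\|<\gamma$. Let $\vartheta$ be the first $e$ with $w_e$ outside the tube, capped at $E$.

**Pathwise descent.** We have $F(w_0)-F(w_\vartheta)\le C\rho$ and $\|g_0\|\le C\rho$. The scaling assumptions give $\eta\,\mathbb E\sum_{e<\vartheta}\varepsilon_e=o(\rho)$. Summing Lemma B.4 up to $\vartheta$ and using (7) yields
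$$\eta\,\mathbb E\sum_{e<\vartheta}\|g_e\|=O(\rho),\qquad\eta\,\mathbb E\sum_{e<\vartheta}\|z_e\|=o(\rho). \tag{11}$$
Since $g_e$ is bounded, the stopped martingale $\eta\sum\langle g_e,D_e\rangle$ has variance $O(\eta\rho)=o(\rho^2)$. By Doob's inequality and Lemma B.4, uniformly over $i\le j\le\vartheta$,
$$F(w_j)-F(w_i)\le-\eta\sum_{e=i}^{j-1}\big(\|g_e\|_*-2\varphi_e\big)+o_P(\rho). \tag{12}$$
Taking $i=0$ gives $\max_{j\le\vartheta}(f(w_j)-f_\star)=O_P(\rho)$. So the exit probability tends to zero, and limit paths lie in $\Gamma$.

**The slope.** In the tube,
$$\|\nabla F(W)\|_*\ge\rho|\nabla_\Gamma R|(\Pi W)-C\rho^2. \tag{13}$$
This is immediate unless $\|\nabla F(W)\|=O(\rho)$. In that case (10) gives $\|W-\Pi W\|=O(\rho)$ and $P_{\Pi W}\nabla f(W)=O(\rho^2)$. Pairing $\nabla F(W)$ with a maximizing tangent direction proves (13).

By (11), every window of $\lceil\rho^{1/4}/\eta\rceil$ epochs contains an $i$ with $\|g_i\|=O_P(\rho^{3/4})$, uniformly over windows. At such an index, $f(w_i)-f_\star=o_P(\rho)$. Divide (12) by $\rho$, and use (13) and $f(w_j)\ge f_\star$:
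$$s\big(R(w_j)-R(w_i)\big)\ge\eta\sum_{e=i}^{j-1}\Big(|\nabla_\Gamma R|(\Pi w_e)-\frac{2\varphi_e}\rho\Big)-o_P(1).$$
Moving $i$ within a window changes both sides by $o(1)$, so this holds for all $i\le j$. Now use (6), together with $\Lambda\le\sqrt r\,\lambda_{\max}(\nabla^2f)$ on $\Gamma$. Passing to the limit gives the required lower bounds on $s\,dR/d\tau$.

**The speed.** For $k<K$, we have $\|O_k-\mathrm{Polar}(X_k)\|\le C\|M_k/a-X_k\|$. This follows from Section 2.2 when $\|M_k/a-X_k\|\le\gamma$, and from boundedness otherwise. By (8) and (11),
$$\eta\,\mathbb E\sum_{e<\vartheta}\sum_{k<K}\|O_k-\mathrm{Polar}(X_k)\|=O(\rho/a+a)\to0.$$
The martingale $\eta\sum D_e$ has variance $O(\eta)$. Only the last step of each epoch therefore survives in the limit, and limit paths are $1$-Lipschitz in spectral norm. Their derivatives are tangent to $\Gamma$, so $s\,dR/d\tau\le|\nabla_\Gamma R|$. ∎

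### B.4 Proof of Theorem 4.4

Here $\mu$ is fixed. The auxiliary iterate $\widetilde W_t=W_t-\eta(\mu/a)M_t$ satisfies $\widetilde W_t=\widetilde W_{t-1}-\eta G_t$. While the run stays bounded, $\widetilde W_t-W_t=O(\eta)$.

**Proof of (i).** Let $y_e=\widetilde W_{eK}$ and $A_e=\sum_k\nabla^2f_{\mathcal B_k}(y_e)\mathsf n(M_{k-1})$, the sum running over epoch $e$. Summing Taylor expansions over the epoch gives
$$y_{e+1}=y_e-\eta K\nabla f(y_e)-s\eta\rho A_e+O(\eta^2+\eta\rho^2).$$
In the tube, smoothness and (10) then imply, for some $c'>0$,
$$f(y_{e+1})-f_\star\le(1-c'\eta)(f(y_e)-f_\star)+C\eta\rho^2.$$
Hence $\operatorname{dist}(y_e,\Gamma)=O(\rho)$ and $y_{e+1}-y_e=O(\eta\rho)$. For $x_e=\Pi y_e$, we have $D\Pi(y_e)=P_{x_e}+O(\rho)$, so (10) gives
$$x_{e+1}=x_e-s\eta\rho\big(P_{x_e}A_e+O(\rho+\eta/\rho)\big). \tag{14}$$
Since $\|A_e\|\le KL$, the run stays in a fixed ball and in the tube on each bounded time interval. This closes the induction and proves tightness. It remains to average (14).

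For $x\in\Gamma$, let $\overline M_t(x)=a\sum_{j\ge0}\mu^j\nabla f_{\mathcal B_{t-j}}(x)$. We first show that it has no atoms. Its completed epochs contribute an independent multiple of $Z=\sum_{i\ge0}\mu^{Ki}Q_i$, where the $Q_i$ are independent copies of $Q=\sum_k\mu^{K-k}\nabla f_{\mathcal B_k}(x)$. The sample gradients sum to zero and are not all zero, so two of them differ. Swapping these two between batches changes $Q$, so $Q$ is not constant.

Suppose $Z$ has atoms, and let $\mathcal A$ be the finite set of heaviest ones. Write $Z=Q_0+\mu^KZ'$, with $Z'$ an independent copy of $Z$. Maximality and counting force $\mathcal A-q=\mu^K\mathcal A$ for every $q$ in the support of $Q$. Comparing centroids shows that $q$ is unique, a contradiction.

Since $\overline M_t$ is Lipschitz in $x$, compactness now gives $\sup_x\mathbb P(\|\overline M_t(x)\|\le\epsilon)\to0$ as $\epsilon\to0$, on bounded parts of $\Gamma$. Dominated convergence shows that $b_\mu$ is continuous on $\Gamma$.

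Fix a lag $J$ and condition on $\mathcal F_{e-J}$. Form $\overline M_t(x_{e-J})$ from the subsequent batches and an independent copy of the earlier past. During epoch $e$, it differs from $M_t$ by $O(\mu^{KJ})+o(1)$. The preceding small-ball bound therefore gives
$$\big\|\mathbb E[P_{x_e}A_e\mid\mathcal F_{e-J}]-KP_{x_{e-J}}b_\mu(x_{e-J})\big\|\le\psi(J)+o(1),$$
where $\psi(J)\to0$ as $J\to\infty$.

The differences $P_{x_e}A_e-\mathbb E[P_{x_e}A_e\mid\mathcal F_{e-J}]$ split, by residue modulo $J+1$, into bounded martingale difference sequences. Their cumulative contribution to (14) is uniformly $O_P(\sqrt{J\eta\rho})$. Let $\rho\to0$ and then $J\to\infty$. An epoch lasts time $K\eta\rho$, so the limit solves $\dot w=-sP_wb_\mu(w)$.

**Proof of (ii).** We use the finite-population central limit theorem [17] in the following form. Suppose uniformly bounded vectors with mean zero have covariance converging to $\mathcal C$, and are split uniformly into $K$ groups of size $B\to\infty$. Then the group means, multiplied by $\sqrt B$, converge jointly to a centered Gaussian with covariance $(I-\mathbf 1\mathbf 1^\top/K)\otimes\mathcal C$.

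Take any sequence of datasets and points as in the statement. The vectors $(\nabla\ell_i(w),P_w\nabla^2\ell_i(w))$ are bounded. They have mean zero because $\nabla f(w)=0$ and $P_w\nabla^2f(w)=0$. Pass to a subsequence along which their covariance converges to some $\mathcal C$.

Fix $0\le k<K$. Consider the scaled mean of these vectors over $\mathcal B_{k+1}$, together with the $\mu$-weighted sum of the scaled means over all earlier batches. Epochs are independent, and the geometric tails are uniformly small in $L^2$. The two therefore converge jointly to Gaussians $(\xi,H)$ and $(\xi',H')$ with covariance
$$\begin{pmatrix}1-1/K&-u_k/K\\-u_k/K&v_k\end{pmatrix}\otimes\mathcal C .$$
Cauchy–Schwarz gives $\nu_k\ge0$ and $\nu_K>0$, so $v_k>0$. The gradient block of $\mathcal C$ has trace at least $\gamma^2$, so $\xi$ and $\xi'$ are almost surely nonzero. Bounded second moments justify convergence of the expectations that define $\sqrt BP_wb_\mu$ and $\sqrt BP_wb_{\rm SAM}$.

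Let $\chi=\mathbb E[H_0\mathsf n(\xi_0)]$ for $(\xi_0,H_0)\sim\mathcal N(0,\mathcal C)$. Scale invariance of $\mathsf n$ and Gaussian regression give
$$\mathbb E[H\mathsf n(\xi)]=\sqrt{1-1/K}\,\chi,\qquad \mathbb E[H\mathsf n(\xi')]=-\frac{u_k}{Kv_k}\mathbb E[H'\mathsf n(\xi')]=-\frac{u_k}{K\sqrt{v_k}}\chi .$$
Averaging over $k$ shows that $\sqrt BP_w(b_\mu+c_{\mu,K}b_{\rm SAM})\to0$ along the subsequence. Every sequence has such a subsequence, which proves uniform convergence.

**Proof of (iii).** Stop when $\widetilde W_t$ leaves an arbitrarily thin tube around $\Gamma$ or the unit ball around $W_0$. With independent batches, the conditional mean of $G_t$ is $\nabla f$ evaluated within $O(\rho)$ of $\widetilde W_{t-1}$. Hence
$$\mathbb E[f(\widetilde W_t)\mid\text{past}]\le f(\widetilde W_{t-1})-\frac\eta2\|\nabla f(\widetilde W_{t-1})\|^2+C\eta(\rho^2+\eta).$$
Sum over $O(1/(\eta\rho))$ steps. Both the expected stopped value of $f-f_\star$ and $\eta\,\mathbb E\sum\|\nabla f(\widetilde W_{t-1})\|^2$ are $O(\rho+\eta/\rho)$. In particular, the probability of leaving through the side of the tube tends to zero.

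By (10), an increment of $\Pi\widetilde W_t$ has conditional mean $O\big(\eta(\|\nabla f(\widetilde W_{t-1})\|^2+\rho^2+\eta)\big)$. The sum of the norms of these means tends to zero in $L^1$. The martingale part has variance $O(\eta/\rho)\to0$. Thus $W_t\to W_0$ in probability, uniformly on bounded time intervals. ∎
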